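# When Is Homeomorphic Projection as Accurate as the Best Continuous Repair? A Sharp Threshold at Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homeomorphic projection repairs an infeasible neural-network prediction by pulling it back through a homeomorphism, projecting onto the unit ball, and mapping the result to the constraint set. Its known error bound is the distortion of the homeomorphism times the distance to the set. We ask how it compares with the best *continuous* repair, whose error is some multiple $\alpha$ of that distance. The answer has a sharp threshold. If $\alpha<3$, projection through a conditional homeomorphism attains the ratio $(1+\alpha)/(3-\alpha)$, whatever the dimension and the minimum distortion. For every $a>3$, there are ball-homeomorphic semialgebraic sets of fixed dimension with $\alpha\le a$ on which every homeomorphic projection has an arbitrarily large ratio. For a single fixed homeomorphism, we prove the bound $\alpha^2/(2-\alpha^2)$ when $\alpha<\sqrt2$. Finally, homeomorphic projection is exactly optimal for every ball-homeomorphic set in the plane, while in each dimension $n\ge3$ it can lose an unbounded factor.

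**Keywords:** constrained optimization, feasibility, homeomorphism, retraction, approximation ratio

## 1. Introduction

Neural networks (NNs) can predict solutions of constrained optimization problems much faster than iterative solvers can compute them. A prediction that violates the constraints must then be repaired, and the repair should move it as little as possible.

Liang, Chen and Low (2024) developed *homeomorphic projection* (HP) for this task. Given a homeomorphism $\Phi$ that carries the unit ball onto the constraint set, HP applies $\Phi^{-1}$, projects onto the ball, and applies $\Phi$. Their Corollary 11 bounds the distance moved by the distortion of $\Phi$ times the distance to the set. They therefore train a conditional invertible NN (INN) to have small distortion.

This bound compares HP with orthogonal projection, which is discontinuous on every non-convex set. Part of the loss is thus the price of continuity, which any continuous layer must pay. We ask about the remaining part: *what is lost by requiring the repair to come from a homeomorphism with the ball?* Let $\alpha$ be the best approximation ratio of a continuous repair. Our results are as follows.

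▷ In Sec. 4, we show that conditional HPs are exactly the continuous repairs that send infeasible points to the boundary.

▷ In Sec. 5.1, we prove that conditional HP attains the ratio $(1+\alpha)/(3-\alpha)$ whenever $\alpha<3$. No bound in terms of $\alpha$ extends beyond 3.

▷ In Sec. 5.2, we give a dimension-free bound for a single fixed homeomorphism when $\alpha<\sqrt2$.

▷ In Sec. 5.3, we prove that HP loses nothing in the plane and can lose an unbounded factor in every higher dimension.

Table 1: Guarantees for the approximation ratio of HP.

| Result | Sets | Homeomorphism | Best ratio |
|---|---|---|---|
| Liang et al. (2024) | distortion $\mathrm D$ | fixed | at most $\mathrm D$ |
| Theorem 5 | $\alpha<3$ | conditional | at most $(1+\alpha)/(3-\alpha)$ |
| Theorem 6 | $\alpha\le3+\varepsilon$, $n\ge393$ | either | unbounded |
| Theorem 8 | $\alpha<\sqrt2$ | fixed | at most $\alpha^2/(2-\alpha^2)$ |
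| Theorem 9(i) | $n=2$ | either | exactly $\alpha$ |
| Theorem 9(ii) | $\alpha\le C$, $n\ge3$ | either | unbounded |

## 2. Related Work

**Boundary repairs.** Orthogonal projection, HP and bisection from an interior point (Liang and Chen, 2025) all aim at the boundary of the constraint set. The guarantee for HP depends on bi-Lipschitz constants. Licht (2024) estimates such constants for radial maps onto star-shaped sets.

**Other repairs.** Schneider and Kuhn (2026) map predictions into the interior of a convex set to avoid degenerate gradients. Chzhen and Donti (2026) replace the INN by an autoencoder and compare it with HP experimentally. Our lower bounds show that allowing interior outputs can improve accuracy by an unbounded factor.

**Continuous near-best approximation.** Kainen, Kůrková and Vogt (2000) and Tsar'kov (2016) study sets that admit continuous selections of almost nearest points. Semmes (2001) explains how local contractibility yields controlled retractions. These works concern continuous maps into the set, with no homeomorphism constraint.

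**Topological tools.** Our sharp example is a metric version of Newman's (1948) contractible manifolds. Its estimates use a clique lemma of Hajnal (1965). Obstructions to retractions of 3-manifolds, of the kind behind Theorem 9(ii), were studied by Jaco and McMillan (1970). Theorem 8 adapts Vlasov's (1961) fixed-point argument and the distance-function flows of Grove and Shiohama (1977).

We know of no earlier theorem comparing HP with the best continuous repair, and of no earlier occurrence of the threshold 3 in this setting.

## 3. Settings and Open Issue to Address

Let $n\ge2$, let $\mathcal B\subset\mathbb R^n$ be the closed Euclidean unit ball, and let $\mathcal K\subset\mathbb R^n$ be the constraint set. Write $\Omega=\mathbb R^n\setminus\mathcal K$ and $d(x)=\operatorname{dist}(x,\mathcal K)$.

**Assumption 1** *Some homeomorphism $\Psi$ of $\mathbb R^n$ satisfies $\Psi(\mathcal B)=\mathcal K$.*

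We call such sets *ball-homeomorphic* and such homeomorphisms *feasible*. For a feasible $\Phi$, set
$$\mathrm{HP}_\Phi=\Phi\circ\mathrm{Proj}_{\mathcal B}\circ\Phi^{-1}.$$
This is the limit of the bisection algorithm of Liang et al. (2024) when the INN is exact.

**Definition 2 (Repairs)** *A repair is a continuous map $r:\mathbb R^n\to\mathcal K$ that fixes every point of $\mathcal K$. It is*

- *a boundary repair if $r(\Omega)\subseteq\partial\mathcal K$;*
- *a fixed HP if $r=\mathrm{HP}_\Phi$ for one feasible $\Phi$;*
- *a conditional HP if $r(x)=\mathrm{HP}_{\Phi_x}(x)$, where every $\Phi_x$ is feasible and $(x,z)\mapsto\Phi_x^{\pm1}(z)$ is continuous.*

Conditional HP reflects the original architecture. There, both the homeomorphism and the prediction $F(\theta)$ depend on the input parameter $\theta$, so $\Phi_{F(\theta)}$ is an admissible choice.

**Definition 3 (Ratio)** *The ratio of a class of repairs is the infimum of the numbers $a$ such that, for every $\eta>0$, some $r$ in the class satisfies*
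$$\|r(x)-x\|\le a\,d(x)+\eta\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
*We denote the ratios of all repairs, conditional HPs and fixed HPs by $\alpha(\mathcal K)$, $\rho_{\rm c}(\mathcal K)$ and $\rho_{\rm f}(\mathcal K)$.*

Clearly $1\le\alpha\le\rho_{\rm c}\le\rho_{\rm f}$. We will often use two facts. By compactness,
$$\omega(t):=\sup_{d(x)\le t}\|\mathrm{HP}_\Psi(x)-x\|\to0\qquad\text{as }t\to0.\tag{2}$$
Also, for $a>1$, every map $r$ into $\mathcal K$ satisfies
$$\|r(x)-x\|\le a\,d(x)\qquad\text{whenever }d(x)\ge\operatorname{diam}(\mathcal K)/(a-1).\tag{3}$$

### 3.1 Open Issue: Is Homeomorphic Projection Competitive?

The distortion bound does not compare $\rho_{\rm c}$ or $\rho_{\rm f}$ with $\alpha$. Considering the distances from $\Phi(0)$ to $\partial\mathcal K$ shows that distortion is at least the circumradius divided by the inradius. For the $k$-fold product of a set with itself, the minimum distortion therefore grows at least like $\sqrt k$. In contrast, $\alpha$ does not grow, because each factor can be repaired separately. The issue is to determine when $\alpha$ alone controls the accuracy of HP.

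## 4. Our Reduction to Boundary Repairs

We first identify the maps that conditional HP can express. We then outline how to turn a general repair into one of them.

### 4.1 Expressiveness of Conditional Homeomorphic Projection

**Proposition 4** *Under Assumption 1, a repair is a conditional HP if and only if it is a boundary repair.*

Appendix A.1 gives the proof. We **remark** that conditioning can be traded for $n$ padding variables. The map $G(z,u)=(\Phi_u(z),\,u-\Phi_u(z))$ is a single homeomorphism of $\mathbb R^{2n}$ that carries $\mathcal B\times\mathbb R^n$ onto $\mathcal K\times\mathbb R^n$. The first block of $G\circ\mathrm{Proj}_{\mathcal B\times\mathbb R^n}\circ G^{-1}(x,0)$ is $\mathrm{HP}_{\Phi_x}(x)$.

### 4.2 Moving a Repair to the Boundary

Suppose that $d(x)=1$ and $\|r(x)-x\|\le a$. The first feasible point on the segment $[x,r(x)]$ lies on $\partial\mathcal K$, but it jumps when the segment grazes $\mathcal K$. A continuous stopping rule must sweep across the resulting gap.

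The gap begins at distance at least 1 from $x$ and ends at distance at most $a$. Both ends are feasible, so each point of the gap is within $(a-1)/2$ of $\mathcal K$. When $a<3$, a continuous stopping rule therefore reduces the distance by a fixed factor while staying outside $\mathcal K$, and it can be iterated. Appendix A.2 makes this outline precise.

## 5. Performance Analysis

We now state the threshold for conditional HP, followed by the results on fixed homeomorphisms and on the role of dimension.

### 5.1 The Sharp Threshold

**Theorem 5** *Under Assumption 1, if $\alpha=\alpha(\mathcal K)<3$, then*
$$\rho_{\rm c}(\mathcal K)\le\frac{1+\alpha}{3-\alpha}.$$

**Theorem 6** *For every $n\ge393$, $a>3$ and $L>0$, there is a ball-homeomorphic semialgebraic set $\mathcal K\subset\mathbb R^n$ with*
$$\alpha(\mathcal K)\le a\qquad\text{and}\qquad\rho_{\rm f}(\mathcal K)\ge\rho_{\rm c}(\mathcal K)\ge L/6.$$

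The proofs are in Appendices A.2 and B. Two **remarks** are in order. First, Theorem 5 gives $0\le\rho_{\rm c}-\alpha\le(\alpha-1)^2/(3-\alpha)$. Conditional HP is thus optimal to first order as $\alpha\to1$. Second, Theorem 6 applies to every boundary repair. On these sets, an accurate repair must either be discontinuous or send some infeasible predictions to the interior.

**Corollary 7** *Suppose that $\alpha(\mathcal K)<3$. Let $F$ be a continuous predictor with $\|F(\theta)-x_\theta^*\|\le\epsilon_{\rm pre}$, where $x_\theta^*\in\mathcal K$ is an optimal solution. For every $\eta>0$, some continuous family of feasible homeomorphisms $\Phi_\theta$ satisfies*
$$\|\mathrm{HP}_{\Phi_\theta}(F(\theta))-x_\theta^*\|\le\frac{4\,\epsilon_{\rm pre}}{3-\alpha}+\eta.$$

This follows from Theorem 5, the inequality $d(F(\theta))\le\epsilon_{\rm pre}$ and the triangle inequality.

### 5.2 A Single Fixed Homeomorphism

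**Theorem 8** *Under Assumption 1, if $\alpha=\alpha(\mathcal K)<\sqrt2$, then $\rho_{\rm f}(\mathcal K)\le\alpha^2/(2-\alpha^2)$.*

See Appendix C for the proof. In particular, $\rho_{\rm f}=1$ for every convex body, whereas the distortion bound for the cube is at least $\sqrt n$. Small distortion is sufficient for accurate projection, but it is not necessary.

### 5.3 The Role of Dimension

**Theorem 9**

*(i) Every ball-homeomorphic set in $\mathbb R^2$ satisfies $\rho_{\rm f}=\rho_{\rm c}=\alpha$.*

*(ii) There is an absolute constant $C$ such that, for every $n\ge3$, the ratio $\rho_{\rm c}$ is unbounded over ball-homeomorphic polyhedra in $\mathbb R^n$ with $\alpha\le C$.*

Appendix D proves both parts. Part (i) needs no boundary regularity, so it covers sets with cusps, whose minimum distortion is infinite. The examples in (ii) are thickened tripods with a small knot at the junction.

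### 5.4 Limitations

Our upper bounds concern exact homeomorphisms. They do not bound the size or training cost of an approximating INN. Our lower bounds concern continuous boundary repairs, whereas bisection with an inexact INN can be discontinuous.

The threshold 3 is proved sharp for conditional HP in each dimension $n\ge393$, and we have not optimized this dimension. In these dimensions, the threshold for fixed HP is shown only to lie in $[\sqrt2,3]$.

## 6. Conclusions and Future Directions

HP matches the best continuous repair in the plane. In any dimension, conditional HP remains competitive when some continuous repair has ratio below 3, and this guarantee fails above 3. It remains open to settle the case $\alpha=3$, to find the threshold for fixed homeomorphisms, and to decide whether the bound in Theorem 5 must diverge as $\alpha\to3$.

## Appendix A. Proof for Proposition 4 and Theorem 5

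### A.1 Proof for Proposition 4

A feasible homeomorphism carries $\partial\mathcal B$ onto $\partial\mathcal K$, so every conditional HP is a boundary repair.

Conversely, let $r$ be a boundary repair and put $g=\Psi^{-1}\circ r\circ\Psi$. Then $g$ maps $\{\|z\|\ge1\}$ to $S^{n-1}$ and fixes $S^{n-1}$. The map $(u,Q)\mapsto(u,Qu)$ is a fibre bundle $S^{n-1}\times SO(n)\to S^{n-1}\times S^{n-1}$. Lift the homotopy $(u,t)\mapsto(u,g(tu))$, $t\ge1$, starting from $(u,I)$. After setting $Q=I$ on $\mathcal B$, we obtain a continuous map $Q:\mathbb R^n\to SO(n)$ with $Q(z)z/\|z\|=g(z)$ for $\|z\|\ge1$. Define
$$S_z(w)=Q(z)\,Q\!\left(\frac{\|w\|\,z}{\max\{1,\|z\|\}}\right)^{-1}w,\qquad\Phi_x=\Psi\circ S_{\Psi^{-1}(x)}.$$

Each $S_z$ rotates every sphere centered at 0. Hence $\Phi_x$ is feasible, and $\Phi_x^{\pm1}$ is jointly continuous. For $x=\Psi(z)\in\Omega$, we have $S_z(z)=z$ and $S_z(z/\|z\|)=g(z)$. Therefore $\mathrm{HP}_{\Phi_x}(x)=\Psi(g(z))=r(x)$. ∎

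### A.2 Proof for Theorem 5

Fix $a\in(\alpha,3)$ and $\lambda\in((a-1)/2,1)$. Put
$$\varepsilon=\lambda-\frac{a-1}2,\qquad\Lambda=\frac{a-\lambda}{1-\lambda}>1.$$
For any $\delta>0$, Definition 3 provides a repair $r$ with $\|r(x)-x\|\le a\,d(x)$ whenever $d(x)\ge\delta$.

**One step.** For such $x$, let
$$x_t=x+t\,d(x)\frac{r(x)-x}{\|r(x)-x\|},$$
and define
$$t_-(x)=\inf\{t\ge0:d(x_t)<\varepsilon d(x)\},\qquad t_+(x)=\min\{t\ge0:x_t\in\mathcal K\}.$$
We have $1-\varepsilon\le t_-<t_+\le a$. The function $t_-$ is upper semicontinuous and $t_+$ is lower semicontinuous. Locally, a constant therefore lies strictly between them. A partition of unity gives a continuous $\tau$ with $t_-<\tau<t_+$.

The function $d$ is 1-Lipschitz. Comparing $x_\tau$ with $x_{t_-}$ and with $r(x)$ gives
$$\frac{d(x_\tau)}{d(x)}\le\min\{\tau-1+2\varepsilon,\ a-\tau\}\le\lambda.$$
Consequently,
$$\|x_\tau-x\|+\Lambda d(x_\tau)\le\big(a+(\Lambda-1)\lambda\big)d(x)=\Lambda d(x).$$

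**Iteration.** Choose a continuous $\chi:\mathbb R^n\to[0,1]$ that equals 0 where $d\le\delta$ and 1 where $d\ge2\delta$. Put $f(x)=x_{\chi(x)\tau(x)}$ when $d(x)\ge\delta$, and $f(x)=x$ otherwise. Then $f$ is continuous, fixes $\mathcal K$, and maps $\Omega$ into $\Omega$. It moves points with $d\le2\delta$ by at most $6\delta$. Thus, for all $x$,
$$d(f(x))\le\max\{\lambda d(x),8\delta\},\qquad\|f(x)-x\|+\Lambda d(f(x))\le\Lambda d(x)+14\Lambda\delta.$$

Let $R=\operatorname{diam}(\mathcal K)/(\Lambda-1)$, take $\delta<R$, and set $N=\lceil\log(R/\delta)/\log(1/\lambda)\rceil$. The map $r'=\mathrm{HP}_\Psi\circ f^N$ is a boundary repair. If $d(x)\le R$, then $d(f^N(x))\le8\delta$, and telescoping gives
$$\|r'(x)-x\|\le\Lambda d(x)+14\Lambda N\delta+\omega(8\delta).$$
For $d(x)>R$, this follows from (3). The additive term tends to 0 with $\delta$, so Proposition 4 yields $\rho_{\rm c}\le\Lambda$. Finally, let $a\to\alpha$ and $\lambda\to(\alpha-1)/2$. ∎

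## Appendix B. Proof for Theorem 6

We construct a contractible set $K\subset\mathbb R^{392}$ that admits accurate maps into $K$ but no retraction of its exterior onto $\partial K$. Its product with a long cube will be ball-homeomorphic. Lemmas 10–12 are in Appendix E.

### B.1 The Construction

A simplicial complex is *flag* if every set of pairwise adjacent vertices is a face. Let $\Delta_1$ be a finite flag complex that has the integral homology of a point but is not simply connected. For example, Björner and Lutz (2000) triangulate the Poincaré homology sphere with face numbers $(16,106,180,90)$. Removing one open tetrahedron and subdividing barycentrically gives such a complex with 391 vertices.

Join a new vertex 0 to a vertex 1 of $\Delta_1$. The resulting complex $\Delta$ is flag. Let $I$ be its vertex set and $m=|I|=392$. We count the empty set as a face.

Given $a>3$, choose $c\in(1/\sqrt2,\,0.71]$ so that
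$$1+\sqrt{2/(1-c^2)}<a.\tag{4}$$
For $w\in\mathbb R^I$, let $w_\sigma^+$ have coordinates $\max\{w_i,0\}$ for $i\in\sigma$ and 0 elsewhere. Define the convex function
$$b(w)=\max_{\sigma\in\Delta}\|w_\sigma^+\|.$$
Faces attaining the maximum are called *active*. Let $A$ be the set of nonnegative unit vectors supported on faces. Then $A$ is homeomorphic to $\Delta$, and $b(w)>c$ exactly when $\langle w,\xi\rangle>c$ for some $\xi\in A$.

On the sphere $S=\{(w,v)\in\mathbb R^I\times\mathbb R:\|w\|^2+v^2=1\}$, put $U=\{b(w)>c\}$. We use stereographic coordinates with pole $e_0\in U$:
$$z(y)=\frac{(\|y\|^2-1,\ 2y)}{\|y\|^2+1},\qquad y=(y',y_v)\in\mathbb R^{I\setminus\{0\}}\times\mathbb R=\mathbb R^m.$$
Our sets are
$$K=z^{-1}(S\setminus U),\qquad\mathcal K=K\times[-L,L]^{n-m}.$$
Both are semialgebraic. Since $w_0\le c$ outside $U$,
$$1+\|y\|^2\le2/(1-c)<7\qquad(y\in K).\tag{5}$$

In this appendix, $d$ denotes the distance to $K$ in $\mathbb R^m$. For $\xi=(\xi_0,\xi')\in A$ with $\xi_0<c$, the cap $\{\langle w,\xi\rangle>c\}$ corresponds to an open ball that misses $K$. Its closure touches $K$ at $z^{-1}(c\xi,\sqrt{1-c^2})$. Its center and radius are therefore
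$$x_\xi=\frac{(\xi',0)}{c-\xi_0},\qquad d(x_\xi)=\frac{\sqrt{1-c^2}}{c-\xi_0}.\tag{6}$$
The centers $x_\xi$ form a closed set, which we call the *core*. Let $T$ be the union of these balls over $\xi\in A$ with $\xi_0=0$.

### B.2 Topology

**The boundary is a bicollared manifold.** Consider a point of $S$ with $1/\sqrt2<b<1$, and let $Z$ be the intersection of its active faces. Lemma 11 gives $\|w_Z^+\|^2\ge2b^2-1>0$. Along the tangent vector $(w_Z^+,0)-\|w_Z^+\|^2(w,v)$, every active function $\|w_\sigma^+\|^2$ has derivative $2\|w_Z^+\|^2(1-b^2)>0$.

These functions are $C^1$. A partition of unity thus gives a smooth vector field along which $b$ increases at a locally uniform positive rate. Its flow identifies $\{1/\sqrt2<b<1\}$ with $\partial U\times(1/\sqrt2,1)$. It also exhibits $\partial U$ locally as a graph over a transversal to the flow.

The same product structure deforms $U$ into arbitrarily small semialgebraic neighborhoods of $\{b=1\}=A\times\{0\}$. Hence $U$ and $\overline U$ are homotopy equivalent to $\Delta$.

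**Large balls meet $K$ in contractible sets.** We claim:

(∗) *If a ball $Q$ is centered on $\{y_v=0\}$ and contains $\overline T\cup\{0\}$, then $K\cap Q$ is weakly contractible.*

By exhaustion, it suffices to treat closed balls. Write $U=U_0\cup U_1$, where $U_1=z(T)$ and $U_0=\{\|w_{\{0,1\}}^+\|>c\}$. The open cap $C=S\setminus z(Q)$ is disjoint from $U_1$.

Both $U_0$ and $C$ omit $-e_0$ and are preserved by motion along meridians toward $e_0$. So $U_0$ and $U_0\cup C$ are contractible, and they have the same intersection with $U_1$. By Mayer–Vietoris, $U\cup C$ has the homology of $U$ and is acyclic. By Alexander duality, $K\cap Q$ is acyclic.

The linear inequality defining $C$ does not involve $v$. Therefore $z(K\cap Q)=\{(w,v)\in S:w\in D_Q\}$ for a compact convex subset $D_Q$ of the unit ball. This set consists of two copies of $D_Q$ glued along $D_Q\cap\{\|w\|=1\}$. It is homotopy equivalent to the suspension of a finite complex, and an acyclic suspension is contractible. This proves (∗). In particular, $K$ is contractible.

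**Assumption 1 holds for $\mathcal K$.** The boundary $\partial\mathcal K$ is locally flat. It is the double of the contractible manifold $K\times[-L,L]^{n-m-1}$, whose boundary is a homology sphere. Thus $\partial\mathcal K$ is a simply connected homology sphere, and so a homotopy sphere.

A closed topological manifold of dimension at least 5 that is homotopy equivalent to a sphere is homeomorphic to it (Newman, 1966). A locally flat $(n-1)$-sphere in $\mathbb R^n$ is carried to the unit sphere by a homeomorphism of $\mathbb R^n$ (Brown, 1960, 1962). These two theorems give Assumption 1.

### B.3 The Lower Bound

Let $W=\{\|y\|\le3\}\setminus\operatorname{int}K$. Suppose a boundary repair of $\mathcal K$ moves each point of $W\times\{0\}$ by less than $L$. Its values there lie in $\partial K\times(-L,L)^{n-m}$, so its first block is a retraction $W\to\partial K$.

The sphere $\{\|y\|=3\}$ is homologous to $\partial K$ in $W$. It is therefore mapped onto $\partial K$ with degree $\pm1$. Such a map is surjective on fundamental groups, so $\partial K$ is simply connected. Van Kampen's theorem now gives
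$$1=\pi_1(S)=\pi_1(\overline U)*\pi_1(K).$$
This contradicts $\pi_1(\Delta)\ne1$. Since $d\le6$ on $W$, we conclude that $\rho_{\rm c}(\mathcal K)\ge L/6$.

### B.4 Nearest Points

It remains to prove $\alpha(\mathcal K)\le a$. For $x\in\mathbb R^m$, put $h=(1+\|x\|^2-d(x)^2)/2$ and $\zeta=(h-1,x)$. Direct expansion gives
$$\|y-x\|^2-d(x)^2=(1+\|y\|^2)\big(h-\langle z(y),\zeta\rangle\big),\qquad d(x)^2=\|\zeta\|^2-h^2.\tag{7}$$
In particular, $\zeta\ne0$. The nearest points to $x$ maximize $\langle z(y),\zeta\rangle$ over $K$, and the maximum is $h$.

Let $D=\{w:\|w\|\le1,\ b(w)\le c\}$. We say that $y\in K$ *lies over* $w\in D$ if $z(y)=(w,\pm\sqrt{1-\|w\|^2})$. If $x_v\ne0$, the maximization reduces to that of a linear function plus $|x_v|\sqrt{1-\|w\|^2}$ over $D$. By strict concavity, the nearest point is unique. It lies over a point $w(x)$ that is continuous in $x$ and even in $x_v$.

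Now suppose that $x_v=0$, so that $\zeta\in\mathbb R^I$, and that a nearest point lies over $w$ with $\|w\|<1$. The optimality conditions give $b(w)=c$ and $\zeta=\kappa\xi$. Here $\kappa>0$, and $\xi$ is a convex combination of the vectors $w_\sigma^+/c$ over active faces $\sigma$. It follows that
$$\langle w,\xi\rangle=c,\qquad h=\kappa c,\qquad\kappa=\frac1{c-\xi_0}\ge\frac1c,\qquad d(x)^2=\kappa^2(\|\xi\|^2-c^2).\tag{8}$$
If $\|w\|=c$, then $\xi=w/c\in A$ and $x=x_\xi$. Hence, **if $x_v=0$ and $x$ is outside the core, every nearest point lies over some $w$ with $\|w\|>c$.**

### B.5 A Map Away from the Core

We interpolate between the two points over $w$ by passing through a point with $v=0$.

**The intermediate point.** Let $w\in D$ with $\|w\|>c$, and define the excess
$$e(w)=\frac{\max\{0,\ b(w)^2-c^2\|w\|^2\}}{1-c^2}.$$
Process the vertices $i\in I$ once, in a fixed order. For the current vector $w$, put
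$$t=\min\Big\{e(w),\ b(w)^2-\max_{\sigma\not\ni i}\|w_\sigma^+\|^2\Big\}\le\max\{w_i,0\}^2.$$
If $t>0$, replace $w_i$ by $\sqrt{w_i^2-t}$. Each step is continuous and lowers each of $b(w)^2$, $\|w\|^2$ and $e(w)$ by $t$. Active faces remain active.

The final vector $\hat w$ has zero excess. Otherwise, after step $i$ some active face would omit $i$, so the active faces of $\hat w$ would have empty intersection. Lemma 11 would then give $2b(\hat w)^2\le\|\hat w\|^2$, which is incompatible with positive excess.

Moreover, $\|\hat w\|^2-b(\hat w)^2=\|w\|^2-b(w)^2>0$. Thus $\varphi(w)=\hat w/\|\hat w\|$ is a unit vector in $D$ that depends continuously on $w$. It equals $w$ when $\|w\|=1$.

**The distance estimate.** Let $x$ be outside the core with $x_v=0$, and let a nearest point lie over $w$. We claim that
$$\|y-x\|\le3d(x)\quad\text{for every }y\in K\text{ lying over the segment }[w,\varphi(w)].\tag{9}$$
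This is immediate if $\|w\|=1$. Otherwise (8) applies and $e(w)>0$. With $s=\|\hat w\|\in(0,1)$, we have $b(\hat w)=cs$. Hence
$$\|w\|^2=c^2+(1-c^2)s^2\le c^2(1+s).$$
Each face $\sigma$ active at $w$ satisfies $\langle\hat w,w_\sigma^+\rangle\ge\|\hat w_\sigma^+\|^2=c^2s^2$. Therefore $\langle\varphi(w),\xi\rangle\ge cs$. By Cauchy–Schwarz and (8),
$$\|\xi\|^2-c^2\ge\frac{c^2(1-\|w\|^2)}{\|w\|^2}=\frac{c^2(1-c^2)(1-s^2)}{\|w\|^2}\ge(1-c^2)(1-s).$$
Combining these estimates,
$$h-\langle\varphi(w),\zeta\rangle\le\kappa c(1-s)\le\frac{c^2}{1-c^2}\,d(x)^2.$$
Since $h-\langle w,\zeta\rangle=0$, this bound holds along the whole segment. Now (5) and (7) give
$$\|y-x\|^2\le\Big(1+\frac{2c^2}{(1-c)(1-c^2)}\Big)d(x)^2\le8.02\,d(x)^2,$$
which proves (9).

**The map.** For $\delta>0$, let $r_\delta(x)$ be the nearest point if $|x_v|\ge\delta$. If $|x_v|\le\delta$, set
$$w=w(x',\delta),\qquad\bar w=\frac{|x_v|}\delta\,w+\Big(1-\frac{|x_v|}\delta\Big)\varphi(w),$$
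$$r_\delta(x)=z^{-1}\Big(\bar w,\ \operatorname{sgn}(x_v)\sqrt{1-\|\bar w\|^2}\Big).$$
The two definitions agree at $|x_v|=\delta$. At $x_v=0$ the sign is irrelevant, because $\|\bar w\|=1$.

Let $X$ be a compact set disjoint from the core, and let $\eta>0$. For all small $\delta$, the map $r_\delta$ is defined and continuous on $X$, and
$$\|r_\delta(x)-x\|\le3d(x)+\eta\qquad(x\in X).\tag{10}$$
To see this, suppose that $\|w\|>c$ or (10) fails at points $x_k\in X$ with $|(x_k)_v|\le\delta_k\to0$. Pass to a subsequence along which $x_k\to x$ and $w(x_k',\delta_k)\to w$. A nearest point to $x$ lies over $w$, so $\|w\|>c$ by B.4. Every limit point of $r_{\delta_k}(x_k)$ then lies over $[w,\varphi(w)]$, and (9) gives a contradiction.

### B.6 Extension over the Core

Let $x_\xi$ be a core point, and let $\beta\in A$ have $\beta_0=0$. By (6), $d(x_\beta)\le d(x_\xi)$, and both centers have norm at most $d(x_\xi)/\sqrt{1-c^2}$. Their inner product is nonnegative. Thus (4) gives
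$$\|x_\xi-x_\beta\|+d(x_\beta)\le\Big(1+\sqrt{2/(1-c^2)}\Big)d(x_\xi)<a\,d(x_\xi).\tag{11}$$

Let $Q_x$ be the open ball with center $(x',0)$ and radius $a\,d(x)-|x_v|$. Its points are within $a\,d(x)$ of $x$. Consider the open set
$$O=\{x:\ \overline T\cup\{0\}\subset Q_x,\quad2|x_v|<(a-1)d(x)\}.$$
It contains the core by (11). It contains all sufficiently distant points because $a>3$. Also, $d$ has a positive lower bound on $O$, since $Q_x\supset T$ there.

Choose a finite union $X$ of grid cubes that misses the core and contains $\mathbb R^m\setminus O$ in its interior. Let $X'\subset O$ be the closure of its complement. For small $\eta$ and $\delta$, we have $r_\delta(x)\in Q_x$ on $X\cap X'$:

- If $|x_v|\ge\delta$, this follows from $d(x)+2|x_v|<a\,d(x)$.
- If $|x_v|<\delta$, it follows from (10) and $\eta+2\delta<(a-3)d(x)$.

The set $\{(x,y)\in X'\times K:y\in Q_x\}$ is open in $X'\times K$, and its fibres are weakly contractible by (∗). Lemma 12 extends $r_\delta$ from $X\cap X'$ to $X'$ with values in $K\cap Q_x$. Together with (10), this gives a continuous map $\mathbb R^m\to K$ satisfying (1). Lemma 10 yields $\alpha(\mathcal K)\le a$. ∎

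## Appendix C. Proof for Theorem 8

Fix $x\in\Omega$ and put $s=d(x)$. Let $r$ be a repair satisfying (1). By Brouwer's theorem, the self-map
$$y\mapsto r\Big(x+s\frac{x-y}{\|x-y\|}\Big)$$
of $\mathcal K$ has a fixed point $y$. With $u=(x-y)/\|x-y\|$, we obtain
$$2s\le\|x+su-y\|\le a\,d(x+su)+\eta.$$
Let $\eta\to0$ and $a\to\alpha$. By compactness, some unit vector $u$ satisfies $d(x+su)\ge2s/\alpha$. For every point $p\in\mathcal K$ nearest to $x$,
$$4s^2/\alpha^2\le\|x+su-p\|^2=2s^2+2s\langle u,x-p\rangle.$$

Fix $0<\mu<2/\alpha^2-1$. Then $\langle u,x-p\rangle>\mu\,d(x)$ for all nearest points $p$. This inequality persists near $x$, since limits of nearest points are nearest points. A partition of unity gives a smooth field $V$ on $\Omega$ with $\|V\|\le1$ and $\langle V(x),x-p\rangle\ge\mu\,d(x)$ for all such pairs $x,p$.

Let $H_t$ be the flow of the locally Lipschitz field $-d\,V$. Along a trajectory, $-d\le\dot d\le-\mu d$ almost everywhere. The flow is therefore complete on $\Omega$, with $\|H_t(x)-x\|\le(e^{|t|}-1)d(x)$. Extending it by the identity on $\mathcal K$ gives homeomorphisms of $\mathbb R^n$. For $t\ge0$,
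$$d(H_t(x))\le e^{-\mu t}d(x),\qquad\|H_t(x)-x\|\le d(x)/\mu.$$

The homeomorphism $\Phi=H_t^{-1}\circ\Psi$ is feasible, and $\mathrm{HP}_\Phi=\mathrm{HP}_\Psi\circ H_t$. Hence
$$\|\mathrm{HP}_\Phi(x)-x\|\le d(x)/\mu+\omega\big(e^{-\mu t}d(x)\big).$$
By (2) and (3), taking $t$ large proves $\rho_{\rm f}\le1/\mu$. Now let $\mu\to2/\alpha^2-1$. ∎

## Appendix D. Proof for Theorem 9

### D.1 The Plane

Let $r$ be a repair satisfying (1), with $a>1$. We construct a fixed HP that satisfies (1) with $3\eta$ in place of $\eta$.

Use the covering $\pi:\mathbb R\times[1,\infty)\to\overline\Omega$ given by $\pi(\phi,t)=\Psi(te^{i\phi})$, and put $\gamma(\phi)=\pi(\phi,1)$. If $x=\pi(p)$, each segment from $x$ to a nearest point lifts to a path from $p$ to some $(\phi,1)$. Let $N(p)$ be the set of these $\phi$. It is nonempty and compact, and it is upper semicontinuous in $p$.

**Arcs between nearest points stay close.** Let $\phi_1<\phi_2$ belong to $N(p)$. We claim that $\gamma([\phi_1,\phi_2])$ lies in the closed disc $D$ with center $x$ and radius $a\,d(x)+\eta$.

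Let $\sigma$ be the path formed by the two corresponding segments. Points $q$ on $\sigma$ satisfy $d(q)=d(x)-\|x-q\|$. So both $\sigma$ and $r\circ\sigma$ lie in $D$.

The loop formed by $\sigma$ and $\gamma|_{[\phi_1,\phi_2]}$ is null-homotopic in $\overline\Omega$. It thus has winding number 0 about interior points of $\mathcal K$. Let $y$ be a point of the arc other than $\gamma(\phi_1)$ and $\gamma(\phi_2)$. The loop passes through $y$, always in the same direction, so it has nonzero winding number about the points of $\Omega$ near $y$.

Replacing the arc by $r\circ\sigma$ does not change these winding numbers, because $\mathcal K$ is simply connected. The new loop lies in $D$. Hence these points, and $y$, lie in $D$. This proves the claim.

**A continuous boundary label.** Let $J(p)$ be the component of
$$\{\phi\in\mathbb R:\|\gamma(\phi)-x\|<a\,d(x)+2\eta\}$$
that contains $N(p)$. It is an open interval. The graph of $J$ is open, by upper semicontinuity of $N$. We have $\phi\in J(\phi,t)$ for $t$ near 1, and also for large $t$ by (3).

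A partition of unity now gives a smooth selection $g(\phi,t)=\phi+k(\phi,t)\in J(\phi,t)$. Here $k$ is $2\pi$-periodic in $\phi$ and vanishes for $t$ near 1 and for large $t$. Regard $g$ as a circle-valued map on $\{\|z\|\ge1\}$.

**Level curves as rays.** By Sard's theorem, we can choose finitely many regular values $\phi_j$ of $g$ that cut $\partial\mathcal K$ into arcs of diameter at most $\eta$. The level set of $\phi_j$ is a 1-manifold with one boundary point and one end. It therefore contains a half-line $\ell_j$ from $e^{i\phi_j}$ to infinity.

The $\ell_j$ are disjoint and are radial near both ends. Apply the planar Schoenflies theorem to the regions between them. This gives a homeomorphism $G$ of the plane that fixes $\mathcal B$ and carries the exterior ray at angle $\phi_j$ onto $\ell_j$. Set $\Phi=\Psi\circ G$.

Let $x\in\Omega$ lie in the closed region $R$ bounded by two consecutive curves $\Psi(\ell_j)$ and the arc of $\partial\mathcal K$ between them. Then $y=\mathrm{HP}_\Phi(x)$ lies on this arc. By construction, every $q\in\partial R$ satisfies $\|q-y\|\le a\,d(q)+3\eta$. A segment from $x$ to a nearest point meets $\partial R$ at some $q$, and so
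$$\|x-y\|\le\|x-q\|+a\,d(q)+3\eta\le a\,d(x)+3\eta.$$
This proves $\rho_{\rm f}\le\alpha$. ∎

### D.2 Higher Dimensions

Let $\mathcal Y$ be the thick tripod of points in $[0,\infty)^3$ with at most one coordinate greater than 1. Put $\mathcal Y_L=\mathcal Y\cap[0,L]^3$.

Draw a horizontal two-strand braid with three equal half-twists, and join its two lower ends to a vertex. Continue its two upper ends, and a third edge from the vertex, to infinity without further crossings. The braid exchanges its strands, so this graph is a tripod.

Thicken the graph to the image of a piecewise linear embedding $\iota:\mathcal Y\to\mathbb R^3$ that is the identity outside a bounded set. The map $\iota$ is bi-Lipschitz. Choose a cube $Q=[-R,R]^3$ whose interior contains the bounded set and its image. For $L>R$, the set $\iota(\mathcal Y_L)$ is a polyhedral ball with locally flat boundary. Hence $\mathcal K=\iota(\mathcal Y_L)\times[-L,L]^{n-3}$ satisfies Assumption 1.

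**Upper bound on $\alpha$.** Clip a point of $\mathbb R^3$ to $[0,L]^3$, and let $s$ be its second largest coordinate. Subtract $\max\{s-1,0\}$ from every coordinate and clip again. This retracts $\mathbb R^3$ onto $\mathcal Y_L$ with a Lipschitz constant independent of $L$.

Precompose this retraction with a Lipschitz extension of $\iota^{-1}$, and postcompose with $\iota$. The result is a $\Lambda$-Lipschitz retraction onto $\iota(\mathcal Y_L)$, with $\Lambda$ independent of $L$. It moves each point by at most $1+\Lambda$ times its distance to the set. Lemma 10 gives $\alpha(\mathcal K)\le1+\Lambda$.

**Lower bound on $\rho_{\rm c}$.** Let $P=\partial\iota(\mathcal Y)$ and $W=Q\setminus\operatorname{int}\iota(\mathcal Y)$. Suppose a boundary repair moves each point of $W\times\{0\}$ by less than $L-R$. Its first block then maps $W$ to $P$ and fixes $P\cap Q$. Since $P$ deformation retracts onto $P\cap Q$, the homomorphism $\pi_1(P\cap Q)\to\pi_1(W)$ has a left inverse.

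The surface $P\cap Q$ is a sphere with three holes. Its fundamental group is free on the meridians at the two lower ends of the braid. Send these to distinct transpositions in the symmetric group $S_3$. The left inverse extends this assignment to $\pi_1(W)$.

The Wirtinger relations then give a Fox 3-coloring of the braid whose two lower ends have different colors. A half-twist changes a pair of colors by $(p,q)\mapsto(2p-q,p)$ modulo 3, or by the inverse map. Three half-twists act as the identity, so the two lower ends have the same color. This contradiction gives $\rho_{\rm c}(\mathcal K)\ge(L-R)/\operatorname{diam}Q$, which is unbounded in $L$. ∎

## Appendix E. Technical Lemmas

**Lemma 10 (Products)** *Let $\mathcal K=K\times[-L,L]^{n-m}$ satisfy Assumption 1, and let $a\ge1$. Suppose that, for every $\eta>0$, some continuous map $\mathbb R^m\to K$ satisfies (1) with the distance to $K$. Then $\alpha(\mathcal K)\le a$.*

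**Proof** The product $g$ of this map with the orthogonal projection onto the cube satisfies (1) for $\mathcal K$. Define
$$r(x)=\mathrm{HP}_\Psi\big(x+\min\{1,d(x)/\eta\}\,(g(x)-x)\big).$$
This is a repair, and it equals $g$ where $d\ge\eta$. Elsewhere it moves points by at most $(a+1)\eta+\omega((a+2)\eta)$, which tends to 0 with $\eta$. ∎

**Lemma 11 (Weighted form of Hajnal, 1965)** *Give the vertex set $I$ of a flag complex nonnegative weights $p$, and let $M$ be the largest weight of a face. The intersection of all faces of weight $M$ has weight at least $2M-p(I)$.*

**Proof** Consider a nonempty family of such faces, with intersection $Z$ and union $V$. We show by induction that $p(Z)+p(V)\ge2M$. This holds for one face. If $\sigma$ is added, then $(\sigma\cap V)\cup Z$ is a clique, hence a face. Its weight is at most $p(\sigma)$, so $p(Z\setminus\sigma)\le p(\sigma\setminus V)$. Thus $p(Z)+p(V)$ does not decrease. ∎

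**Lemma 12 (Extension of selections)** *Let $(X,X_0)$ be a CW pair, and let $E\subseteq X\times K$ be open with weakly contractible fibres over $X$. Every continuous section of $E\to X$ over $X_0$ extends over $X$.*

**Proof** By openness, a homotopy of a disc in $X$ with a given initial lift can be lifted for a short time, keeping the $K$-coordinate fixed. That is, $E\to X$ is a Serre microfibration. A Serre microfibration with weakly contractible fibres is a Serre fibration (Weiss, 2005, Lemma 2.2). Since the fibres are weakly contractible, the section extends cell by cell. ∎
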